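# Retraction-Free Optimization over the Stiefel Manifold Can Be Exponentially Faster than Any Feasible Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraction-free methods are valued for their cheap iterations, and their convergence theory so far reproduces the rates of Riemannian methods. We show that leaving the manifold can also reduce the number of iterations exponentially. We consider objectives whose relaxation to the spectral-norm ball is, after a scalar shift, convex and strictly tight. When started at zero and combined with weight decay, the landing update becomes a first-order interior-point method. It converges linearly to the global minimizer over $\mathrm{St}(d,r)$, with three matrix products per step and a rate independent of $d$. On the same class, at a constant condition number, every randomized method that stays on or near the manifold needs $e^{\Omega(dr)}$ oracle calls to approximate the minimum. In high dimension it needs $\Omega(\varepsilon^{-2})$ calls merely to find an $\varepsilon$-stationary point. We also determine how far from the manifold a method must go, and show that a zero duality gap alone does not make the problem tractable.

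## I. Introduction

Orthogonality constraints arise in eigenvalue computation, Procrustes analysis and the training of neural networks. These problems share the form

$$
\min_{X\in\mathbb R^{d\times r}} f(X)\quad\text{s.t.}\quad X\in\mathrm{St}(d,r):=\{X: X^\top X=I\}. \tag{1}
$$

Riemannian methods keep each iterate feasible through a retraction [2], [3]. Retraction-free methods [4]–[7] tolerate infeasibility and use only matrix products. A representative is the landing update

$$
X_{k+1}=X_k-\alpha P_{X_k}(g_k)-\mu X_k(X_k^\top X_k-I),\qquad P_X(G):=G-X\,\mathrm{sym}(X^\top G), \tag{2}
$$

where $g_k$ estimates $\nabla f(X_k)$. Zhang, Hu, Lai, Lin and Wen [1] analyzed (2) with $\mu=1/3$ inside a tube of radius $1/8$ around the manifold. They proved that $O(\varepsilon^{-2})$ full gradients give an $\varepsilon$-stationary point, as for Riemannian gradient descent.

This pattern is typical. The iterates are kept near the manifold, and the goal is to recover a Riemannian guarantee. The saving lies in the cost of one step, which is $O(dr^2)$ for both families. A more basic question remains: can a retraction-free method need fewer iterations than *every* retraction-based method?

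We show that it can. Our contributions are as follows.

- **Global linear convergence.** Inside the spectral-norm ball, $P_X$ is a positive definite preconditioner. The penalty term in (2) is the preconditioned gradient of a concave quadratic, and weight decay is the preconditioned gradient of the log-determinant barrier. We use this to prove that landing from zero converges linearly to the global minimizer of (1) whenever the resulting relaxation is convex and strictly tight (Theorem 1).
- **Lower bounds near the manifold.** On the same class, methods that stay near the manifold need exponentially many queries for global minimization, and cannot improve on $\varepsilon^{-2}$ for stationarity (Theorem 2). This holds for randomized methods with access to all Euclidean derivatives.
- **Limits of the advantage.** If tightness is weakened to a zero Lagrangian duality gap, every method needs exponentially many queries, wherever it places them (Theorem 3).

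At a constant condition number, the oracle complexities compare as follows.

| Method | Global minimum | $\varepsilon$-stationary point |
|---|---|---|
| Landing from zero (Algorithm 1) | $O(r^2\log(r/\varepsilon))$ for error $\varepsilon$ | $O(r^2\log(r/\varepsilon))$ |
| Any method on or near the manifold | $e^{\Omega(dr)}$ for error $r/2$ | $\Omega(\varepsilon^{-2})$ if $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$ |

### A. Related Work

*Retraction-free methods.* Augmented Lagrangian, landing and constraint dissolving methods were developed in [4]–[7]. Recent work connects landing to sequential quadratic programming [8], replaces the retraction by one Newton–Schulz step [9], and develops second-order landing [10]. The guarantees concern stationarity or local convergence. To our knowledge, no oracle separation from feasible methods was known.

*Convex relaxations and barriers.* Suitably initialized first-order methods solve the trust-region subproblem globally [11], [12]. Projected gradient descent over the spectral-norm ball solves our whole class, with a better dependence on $r$ but a singular value decomposition at each step. The content of Theorem 1 is that the landing step itself suffices.

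Barrier path following is classical [13], and first-order versions exist for linear constraints [14]. Viewing a ball as the image of a larger manifold is an instance of the lifts in [15]. Maps such as $P_X$ on convex sets also appear in the exact penalty framework of [16].

*Lower bounds.* Hiding a random direction from a local oracle goes back to Nemirovski and Yudin [17]. Our stationarity bound uses the chain function and the random rotation argument of Carmon, Duchi, Hinder and Sidford [18]. The additional ingredient is a convex function that reveals its minimizer deep inside the ball and conceals it on almost all of the manifold.

### B. Notation

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\mathrm{sym}(A)=(A+A^\top)/2$. Let

$$
\mathcal B=\{X:\|X\|_2\le1\},\qquad E(X)=I-X^\top X,\qquad |G|_X^2=\langle G,P_X(G)\rangle .
$$

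The ball $\mathcal B$ is the convex hull of $\mathrm{St}(d,r)$. A nearest point to $X$ on the manifold is denoted by $\bar X$. On the manifold, $\mathrm{grad} f(X)=P_X(\nabla f(X))$, and $X$ is $\varepsilon$-stationary if $\|\mathrm{grad} f(X)\|\le\varepsilon$. The optimal value of (1) is $f^*$.

## II. Problem Class and Retraction-based Optimization

In this section, we describe the objectives and the methods to be compared.

### A. Problems with a Tight Convex Relaxation

For a given $\lambda\in\mathbb R$, define

$$
h(X)=f(X)-\frac\lambda2\|X\|^2,\qquad \delta(X)=h(X)-\min_{\mathcal B}h .
$$

On the manifold, $h$ and $f$ differ by a constant.

**Assumption 1.** On $\mathcal B$, the function $h$ is convex, $\nabla h$ is $L$-Lipschitz, and $\|\nabla h\|_2\le L$.

**Assumption 2.** There are $X^*\in\mathrm{St}(d,r)$ and a symmetric $S\succeq\gamma I$, with $\gamma>0$, such that $\nabla h(X^*)=-X^*S$.

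We call $\kappa=L/\gamma\ge1$ the condition number. Assumption 2 says that (1) has a stationary point whose multiplier satisfies $X^{*\top}\nabla f(X^*)\preceq(\lambda-\gamma)I$. The class includes the following smooth problems.

- The function $f$ is $m$-strongly convex, and (1) has a stationary point with $\|\nabla f(X^*)\|_2<m$. Take $\lambda=m$. This covers weighted Procrustes problems with a moderate residual.
- The function $f$ is convex, and its gradient has full column rank at a minimizer over $\mathcal B$. Take $\lambda=0$.
- We have $r=1$ and $f(x)=\frac12x^\top Hx+b^\top x$, where $H$ may be indefinite and $b$ is not orthogonal to its lowest eigenspace. Take $\lambda=\lambda_{\min}(H)$.

### B. Retraction-based and Confined Methods

An oracle is *local* if two functions that agree near a query receive the same answer there. Values and derivatives of any order are local. A method chooses each query as a measurable function of a random seed and the previous answers. It finally outputs a point $\widehat X\in\mathrm{St}(d,r)$. An infeasible last iterate $X$ is judged through $\widehat X=\bar X$.

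For $s\in(0,1]$, a method is *$s$-confined* if all its queries lie in

$$
\mathcal S_s=\{X:\ \|X\|\ge s\sqrt r,\ \|X\|_2\le2\}.
$$

Every retraction-based method is $1$-confined, even with line searches, higher-order steps or random restarts. The tube used in [1] lies in $\mathcal S_{7/8}$. The safety region $\|E(X)\|\le\eta<1$ of [5], [6] lies in $\mathcal S_{\sqrt{1-\eta}}$.

## III. Retraction-free Optimization from the Interior

In this section, we state the algorithm and identify the function that it descends.

### A. Retraction-free Algorithm

We add weight decay to (2), start at zero, and tie the penalty step to the shift $\lambda$.

> **Algorithm 1: Landing from the interior for solving (1)**
>
> **Input:** a step size $\alpha>0$, weights $\nu_k>0$, $\mu=\alpha\lambda$, and $X_0=0$.
>
> **For** $k=0,1,\dots$, compute an estimate $g_k$ of $\nabla f(X_k)$ and set
> $$X_{k+1}=(1-\alpha\nu_k)X_k-\alpha P_{X_k}(g_k)-\mu X_k(X_k^\top X_k-I).$$

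Each step forms $X_k^\top g_k$, $X_k^\top X_k$, and one product of $X_k$ with an $r\times r$ matrix.

### B. Interior-point Interpretation

For $E(X)\succ0$, define

$$
F_\nu(X)=h(X)-\frac\nu2\log\det E(X).
$$

**Lemma 1 (Structure of the update).** Let $X\in\mathcal B$ and $G\in\mathbb R^{d\times r}$. Put $E=E(X)$, $\Lambda=\mathrm{sym}(X^\top G)$, $V=P_X(G)$ and $Q=V^\top V+\Lambda E\Lambda$. Then $P_X$ is self-adjoint and

$$
|G|_X^2=\operatorname{tr}Q=\|V\|^2+\|E^{1/2}\Lambda\|^2\le\|G\|^2. \tag{3}
$$

For every real $\beta$,

$$
E(X-\beta V)=E+\beta(E\Lambda+\Lambda E)-\beta^2V^\top V=(I+\beta\Lambda)E(I+\beta\Lambda)-\beta^2Q. \tag{4}
$$

If $E(X_k)\succ0$ and $\xi_k=g_k-\nabla f(X_k)$, Algorithm 1 satisfies

$$
X_{k+1}=X_k-\alpha P_{X_k}\big(\nabla F_{\nu_k}(X_k)+\xi_k\big). \tag{5}
$$

The barrier gradient contains $E^{-1}$, but $P_X$ cancels this inverse exactly, leaving only weight decay. All proofs for this section and the next are in Appendix A.

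## IV. Convergence Analysis

In this section, we first relate the gradient of $F_\nu$ to the optimality gap. We then show that the gap stays proportional to $\nu_k$. Assumption 1 is in force throughout.

### A. Gradient Bounds and Descent

**Lemma 2 (Bounds by the optimality gap).** For $X\in\mathcal B$, we have $|\nabla h(X)|_X^2\le10L\,\delta(X)$. Under Assumption 2, $X^*$ minimizes $h$ over $\mathcal B$, and

$$
\delta(X)\ge\gamma\big(r-\langle X^*,X\rangle\big)=\frac\gamma2\big(\|X-X^*\|^2+\operatorname{tr}E(X)\big). \tag{6}
$$

In particular, $X^*$ is the unique solution of (1). The quantity $|\nabla h|_X$ still vanishes at every spurious stationary point on the manifold. The next lemma shows that the barrier removes this obstruction.

**Lemma 3 (Gradient domination).** Suppose that $E(X)\succ0$ and $\delta(X)\ge10r\nu$. Then $|\nabla F_\nu(X)|_X^2\ge r\nu^2$. Under Assumption 2, we also have $|\nabla F_\nu(X)|_X^2\ge\gamma\nu$.

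**Lemma 4 (One-step descent).** Let $0<\nu\le L$, $0<\alpha\le1/(108L)$, $\|\xi\|\le L$ and $E(X)\succeq\frac{\nu}{6L}I$. Put $\widehat G=\nabla F_\nu(X)+\xi$ and $X^+=X-\alpha P_X(\widehat G)$. If $\alpha|\widehat G|_X^2\le\nu/2$, then $E(X^+)\succeq\frac\nu{6L}I$ and

$$
F_\nu(X^+)\le F_\nu(X)-\frac\alpha2\big(|\nabla F_\nu(X)|_X^2-\|\xi\|^2\big).
$$

### B. Landing at the Global Minimizer

**Theorem 1 (Convergence of Algorithm 1).** Let $M=r(11+\ell)$ and $\alpha=1/(128ML)$, with $\ell$ given below. In both cases the iterates satisfy $\|X_k\|_2<1$.

- **(Strictly tight case)** Suppose that Assumption 2 holds. Choose
$$\ell=\log(12\kappa),\qquad \rho=\frac1{1024M^2\kappa},\qquad \nu_k=L(1+\rho)^{-k}.$$
If $\|\xi_j\|^2\le\gamma\nu_j/2$ for all $j<k$, then
$$\delta(X_k)\le2ML(1+\rho)^{-k}.$$

- **(General convex case)** Suppose that the gradients are exact. For a horizon $K\ge1$, choose
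$$\ell=\log(6(K+1)),\qquad \nu_k=\frac{L}{1+rk/(1024M^2)}.$$
Then
$$\delta(X_K)\le\frac{2048\,Lr^2(11+\ell)^3}{K}.$$

**Corollary 1 (Feasibility, optimality and stationarity).** In the strictly tight case, write $\delta_k=\delta(X_k)$. Then

$$
\|X_k^\top X_k-I\|\le\frac{2\delta_k}\gamma,\qquad f(\bar X_k)-f^*\le3\kappa\delta_k,\qquad \|\mathrm{grad} f(\bar X_k)\|^2\le30L\kappa\delta_k.
$$

For $\varepsilon\le L$, a total of $O\big(r^2\kappa\log^2(2\kappa)\log(2r\kappa L/\varepsilon)\big)$ exact gradients therefore gives $f(\bar X_k)\le f^*+\varepsilon$.

**Corollary 2 (Stochastic case).** Suppose that Assumption 2 holds, and that independent unbiased gradient samples with variance at most $\sigma^2$ are available on $\mathcal B$. With suitable mini-batches, Algorithm 1 achieves $f(\bar X_K)\le f^*+\varepsilon$ with probability at least $1-p$, using

$$
K+(2r\kappa)^{O(1)}\frac{\sigma^2}{p\gamma\varepsilon}
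$$

samples. Here $K$ is the iteration count of Corollary 1.

**Remark 1.** Theorem 1 also covers products of Stiefel manifolds, including the oblique manifold. Place the factors on the diagonal of one block matrix, and let $h$ depend only on the diagonal blocks. The assumptions carry over, and the iterates remain block diagonal.

## V. Lower Bounds

In this section, we show that no confined method has comparable guarantees. The proofs are in Appendix B.

### A. Methods on or near the Manifold

Let $\mathcal F_s$ be the class of functions satisfying Assumptions 1 and 2 with $\lambda=0$, $L=34/s$ and $\gamma=s/10$. Its condition number is $340/s^2$.

**Theorem 2 (Complexity of confined methods).** Fix $s\in(0,1]$, integers $d\ge r\ge1$, and an $s$-confined randomized method with a local oracle.

- **(Global minimization)** If the method makes $N$ queries, there is $f\in\mathcal F_s$ for which
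$$\Pr\big[f(\widehat X)\le f^*+r/2\big]\le2(N+1)\,e^{-s^2dr/384}.$$

- **(Stationarity)** If it makes fewer than $T$ queries and $d\ge10^6s^{-2}T\log(8T)$, there is $f\in\mathcal F_s$ for which
$$\Pr\Big[\|\mathrm{grad} f(\widehat X)\|\ge\frac{s^2}{2\cdot10^5\sqrt T}\Big]\ge\frac9{10}.$$

For fixed $s$, Theorem 2 and Corollary 1 give the table in Section I.

**Remark 2.** Both lower bounds have the right order. Searching a net of the manifold attains error $r/2$ with $e^{O(dr)}$ queries. Riemannian gradient descent [3] and the method of [1] attain the dependence $\varepsilon^{-2}$.

**Remark 3 (Necessary depth).** The relation $s\asymp\kappa^{-1/2}$ is sharp. Suppose that $s^2\le1/(16\kappa)$, and fix $J\in\mathrm{St}(d,r)$. Run projected gradient descent for $h$ over $\mathcal B$ from zero, with step $1/(2L)$. Whenever the iterate has norm below $s\sqrt r$, use the linear model of $h$ at $sJ$.

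This is an inexact oracle in the sense of [20], with smoothness constant $2L$ and error $4Ls^2r\le\gamma r/4$. By the gradient method bound of [20], the average of the first $N$ iterates has gap at most $Lr/N+\gamma r/4$. For $N\ge4\kappa$ this is at most $\gamma r/2$. By (6), that whole sublevel set lies in $\mathcal S_{1/2}$, so exact projected gradient descent can continue from there. Thus reaching within $O(\sqrt{r/\kappa})$ of the origin is both necessary and sufficient, up to constants.

### B. Limits of Leaving the Manifold

The stationarity bound holds for all queries with $\|X\|_2\le2$ if Assumption 2 is dropped: omit the term $f_W$ in its proof. Convexity alone therefore does not allow a rate better than $\varepsilon^{-2}$.

One may instead try to replace the scalar shift by an unknown matrix multiplier. This fails even with unrestricted queries.

**Theorem 3 (A zero duality gap is not enough).** There are absolute constants $c,C>0$ with the following property. Let $d\ge r\ge C$, and consider any randomized method making $N$ unrestricted local queries. There are a function $f$ with $C$-Lipschitz gradient and a symmetric matrix $\Pi$ such that

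- $f(X)+\frac12\langle\Pi,X^\top X-I\rangle$ is $\frac17$-strongly convex and is minimized at a point of $\mathrm{St}(d,r)$;
- $\Pr[f(\widehat X)\le f^*+cr]\le(N+1)e^{-cr^2}$.

## VI. Conclusion

On problems with a strictly tight convex relaxation, landing from zero converges linearly to the global minimizer, while every method that stays near the manifold needs exponentially many queries. The advantage depends on entering the interior of the ball, which analyses based on a safety tube exclude.

We do not claim that the factor $r^2\kappa$ in the upper bound is optimal, and the schedule uses the constants in Assumptions 1 and 2. The separation also does not apply to the joint LoRA objective $\mathcal L(BA)$ of [1]. There, feasible and infeasible factors $B$ reach the same products $BA$.

## Appendix A. Proofs for the Convergence Analysis

Dividing $f,g_k,\lambda,\gamma,\nu_k$ by $L$ and multiplying $\alpha$ by $L$ leaves the iterates unchanged. We take $L=1$ in the proofs of the lemmas and of Theorem 1.

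### A. Proof of Lemma 1

For any $G'$,

$$
\langle G',P_X(G)\rangle=\langle G',G\rangle-\langle\mathrm{sym}(X^\top G'),\mathrm{sym}(X^\top G)\rangle .
$$

This proves self-adjointness and $|G|_X^2\le\|G\|^2$. Since $V=G-X\Lambda$,

$$
X^\top V+V^\top X=2\Lambda-X^\top X\Lambda-\Lambda X^\top X=E\Lambda+\Lambda E. \tag{A.1}
$$

Expanding $E(X-\beta V)$ now gives (4). Also $\langle G,V\rangle=\|V\|^2+\langle\Lambda,X^\top V\rangle=\operatorname{tr}Q$, which completes (3).

Finally, direct substitution gives

$$
P_X(X)=XE,\qquad P_X(XE^{-1})=X,\qquad \nabla F_\nu(X)=\nabla f(X)-\lambda X+\nu XE^{-1}.
$$

With $\mu=\alpha\lambda$, these identities give (5). ∎

### B. Proof of Lemma 2

Apply Lemma 1 with $G=\nabla h(X)$, and put $q=\operatorname{tr}Q$. Let

$$
Y=X-\beta V,\qquad C=(I+\beta^2Q)^{1/2},\qquad Z=YC^{-1},
$$

where $\beta>0$. By (4), $Y^\top Y\preceq C^2$, so $Z\in\mathcal B$.

For $t\ge0$ we have $0\le\sqrt{1+t}-1\le\min\{t/2,\sqrt t\}$. Since $Z-Y=-Z(C-I)$, it follows that $\|Z-Y\|_*\le\beta^2q/2$ and $\|Z-X\|\le2\beta\sqrt q$. Smoothness and $\|G\|_2\le1$ give

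$$
h(Z)\le h(X)-\beta q+\tfrac12\beta^2q+2\beta^2q .
$$

Taking $\beta=1/5$ yields $q\le10\delta(X)$.

Under Assumption 2, convexity gives

$$
h(X)-h(X^*)\ge\langle S,\,I-\mathrm{sym}(X^{*\top}X)\rangle\ge\gamma(r-\langle X^*,X\rangle)\ge0,
$$

because $I-\mathrm{sym}(X^{*\top}X)\succeq0$. Expanding $\|X-X^*\|^2$ gives the equality in (6). ∎

### C. Proof of Lemma 3

Put

$$
G=\nabla h(X),\qquad \Lambda_0=\mathrm{sym}(X^\top G)-\nu I,\qquad \Lambda=\Lambda_0+\nu E^{-1}.
$$

Then $\Lambda=\mathrm{sym}(X^\top\nabla F_\nu)$ and $V:=P_X(\nabla F_\nu)=G-X\Lambda_0$. By (3),

$$
q:=|\nabla F_\nu|_X^2=\|V\|^2+\|E^{1/2}\Lambda\|^2 .
$$

Let $(t_i,v_i)$ be orthonormal eigenpairs of $\Lambda_0$. The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives

$$
q\ge\sum_i\|t_iE^{1/2}v_i+\nu E^{-1/2}v_i\|^2\ge4\nu\sum_i\max\{t_i,0\}. \tag{A.2}
$$

Let $Z$ minimize $h$ over $\mathcal B$, and set

$$
\Delta=X-Z,\qquad N=\Delta^\top\Delta+E(Z),\qquad \omega=\|\Delta\|^2+\operatorname{tr}E .
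$$

Then $0\preceq N=I+X^\top X-2\,\mathrm{sym}(X^\top Z)\preceq4I$ and $\omega=r+\|Z\|^2-2\langle X,Z\rangle\le4r$. Moreover, $2\,\mathrm{sym}(X^\top\Delta)=N-E$. Convexity and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\delta\le\langle G,\Delta\rangle
&=\langle V,\Delta\rangle-\tfrac12\langle E^{1/2}\Lambda,E^{1/2}\rangle+\tfrac12\nu r+\tfrac12\langle\Lambda_0,N\rangle\\
&\le\sqrt{q\omega}+\tfrac12\nu r+\tfrac12\langle\Lambda_0,N\rangle .
\end{aligned} \tag{A.3}
$$

By (A.2), the last term is at most $q/(2\nu)$. Also $\sqrt{q\omega}\le2\sqrt{qr}\le2\nu r+q/(2\nu)$. Hence $\delta\le\frac52\nu r+q/\nu$, which proves the first claim.

Now suppose that Assumption 2 holds, and take $Z=X^*$. If some $t_i>\gamma/2$, then (A.2) gives $q\ge2\gamma\nu$. Otherwise (6) gives

$$
\tfrac12\langle\Lambda_0,N\rangle\le\frac\gamma4\|\Delta\|^2\le\frac\delta2,\qquad
\sqrt{q\omega}\le\sqrt{\frac{2q\delta}{\gamma}}\le\frac\delta4+\frac{2q}\gamma .
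$$

Substitution in (A.3) yields $q\ge\frac\gamma8(\delta-2\nu r)\ge\gamma\nu$. ∎

### D. Proof of Lemma 4

Apply Lemma 1 to $\widehat G$, and put $q=|\widehat G|_X^2$. Here $\Lambda=\Lambda_0+\nu E^{-1}$, where

$$
\Lambda_0=\mathrm{sym}\big(X^\top(\nabla h+\xi)\big)-\nu I,\qquad \|\Lambda_0\|_2\le3 .
$$

Let $A=I+\alpha\Lambda_0\succeq(1-3\alpha)I$. By (4) and $Q\preceq qI$,

$$
\begin{aligned}
E(X^+)&=AEA+2\alpha\nu A+\alpha^2\nu^2E^{-1}-\alpha^2Q\\
&\succeq\Big[\frac\nu6(1-6\alpha)+2\alpha\nu(1-3\alpha)-\frac{\alpha\nu}2\Big]I\succeq\frac\nu6I .
\end{aligned}
$$

Next, put $u=6\alpha^2q/\nu\le3\alpha\le1/36$ and $R=E^{-1/2}(E(X^+)-E)E^{-1/2}$. The first form of (4), together with (3) and $E\succeq\frac\nu6I$, gives

$$
\|R\|\le2\sqrt u+u\le3\sqrt u\le\tfrac12,\qquad \operatorname{tr}R\ge2\alpha\operatorname{tr}\Lambda-u .
$$

Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$
-\tfrac12\log\det(I+R)\le-\alpha\operatorname{tr}\Lambda+5u .
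$$

By (A.1), $\operatorname{tr}\Lambda=\langle XE^{-1},V\rangle$. Adding the smoothness bound for $h$, we obtain

$$
F_\nu(X^+)-F_\nu(X)\le-\alpha\langle\nabla F_\nu,V\rangle+31\alpha^2q .
$$

Self-adjointness of $P_X$ gives $2\langle\nabla F_\nu,V\rangle=|\nabla F_\nu|_X^2+q-|\xi|_X^2$. The claim follows from $31\alpha\le1/2$ and $|\xi|_X\le\|\xi\|$. ∎

### E. Proof of Theorem 1

In the strictly tight case, set $\theta_k=\gamma$ and $w_k=\gamma/(2\nu_k)$. In the general convex case, set $\theta_k=r\nu_k$ and $w_k=1$, and consider only $k\le K$. In both cases $w_k$ is nondecreasing, and

$$
\nu_{k+1}=\frac{\nu_k}{1+\alpha\theta_k/(8M)},\qquad \theta_k\le r,\qquad \|\xi_k\|^2\le\min\Big\{\frac{\theta_k\nu_k}2,\ \nu_k\Big\}.
$$

Define the potential

$$
\Phi_k(X)=\frac{\delta(X)}{\nu_k}-\frac12\log\det\big(w_kE(X)\big),
$$

which differs from $F_{\nu_k}/\nu_k$ by a constant. It has two properties:

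$$
\delta(X)\le2\nu_k\Phi_k(X)\quad\text{if }E(X)\succ0, \tag{A.4}
$$

$$
\Phi_k(X)\le\frac{\delta(X)}{\nu_k}+\frac{r\ell}2\quad\text{if }E(X)\succeq\frac{\nu_k}6I. \tag{A.5}
$$

In the general case, (A.4) follows from $E\preceq I$. In the tight case, it follows from $\log\det(w_kE)\le w_k\operatorname{tr}E$ and (6). Property (A.5) holds because $\log(6/(w_k\nu_k))\le\ell$.

We prove by induction that

$$
E(X_k)\succeq\frac{\nu_k}6I,\qquad \Phi_k(X_k)\le M. \tag{A.6}
$$

For $k=0$, we have $E=I$, $\nu_0=1$ and $\delta(0)\le r$, so (A.5) gives the claim.

Suppose that (A.6) holds at $k$. By (A.4), $\delta(X_k)\le2M\nu_k$. Note that $|XE^{-1}|_X^2=\operatorname{tr}(E^{-1}-I)$. Lemma 2 then gives

$$
|\nabla F_{\nu_k}(X_k)+\xi_k|_{X_k}^2\le3\big(20M\nu_k+6r\nu_k+\nu_k\big)\le63M\nu_k .
$$

Thus Lemma 4 applies. It gives $E(X_{k+1})\succeq\frac{\nu_k}6I\succeq\frac{\nu_{k+1}}6I$ and

$$
\Phi_k(X_{k+1})\le\Phi_k(X_k)-\frac{\alpha}{2\nu_k}|\nabla F_{\nu_k}(X_k)|_{X_k}^2+\frac{\alpha\theta_k}4 .
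$$

If $\Phi_k(X_k)\ge M-r$, then $\delta(X_k)\ge10r\nu_k$ by (A.5). Lemma 3 bounds the squared gradient below by $\theta_k\nu_k$, so

$$
\Phi_k(X_{k+1})\le M-\alpha\theta_k/4 .
$$

If $\Phi_k(X_k)<M-r$, the same bound holds because $\alpha\theta_k/2\le r$.

Finally, by the monotonicity of $w_k$ and (A.4),

$$
\Phi_{k+1}(X_{k+1})\le\Phi_k(X_{k+1})+\frac{\alpha\theta_k}{8M}\cdot\frac{\delta(X_{k+1})}{\nu_k}\le M-\frac{\alpha\theta_k}4+\frac{\alpha\theta_k}{8M}\cdot2M=M .
$$

This proves (A.6). Hence $\delta(X_k)\le2M\nu_k$, and both rates follow from the schedules. ∎

### F. Proofs of Corollaries 1 and 2

For $X\in\mathcal B$, both $\|E(X)\|$ and $\|X-\bar X\|_*$ are at most $\operatorname{tr}E(X)$. By (6), this is at most $2\delta(X)/\gamma$. Therefore

$$
f(\bar X)-f^*=\delta(\bar X)\le\delta(X)+L\|X-\bar X\|_*\le3\kappa\,\delta(X).
$$

On the manifold, $|\nabla h(\bar X)|_{\bar X}=\|\mathrm{grad} f(\bar X)\|$. Lemma 2 at $\bar X$ completes Corollary 1.

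For Corollary 2, let $K$ be the least integer with $6\kappa M\nu_K\le\varepsilon$. At step $k<K$, average

$$
b_k=1+\Big\lfloor\frac{4\sigma^2(K-k)^2}{p\gamma\nu_k}\Big\rfloor
$$

samples. If all earlier errors satisfy the condition of Theorem 1, then $X_k\in\mathcal B$. By Markov's inequality, the condition then fails at step $k$ with probability at most $p/(2(K-k)^2)$. These probabilities sum to less than $p$. The total number of samples is at most

$$
K+\frac{4\sigma^2}{p\gamma\nu_K}\sum_{j\ge1}j^2(1+\rho)^{-j}=K+O\Big(\frac{\kappa M\sigma^2}{p\gamma\rho^3\varepsilon}\Big). \qquad ∎
$$

## Appendix B. Proofs of the Lower Bounds

In each proof, we draw $f$ at random and bound the probability of success over both $f$ and the seed of the method. Averaging then gives one fixed $f$ with the same bound.

### A. Two Auxiliary Lemmas

The first lemma is a standard concentration bound.

**Lemma B.1.** If $W$ is uniform on $\mathrm{St}(d,r)$ and $X\ne0$ is fixed, then

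$$
\Pr\big[|\langle W,X\rangle|\ge t\|X\|\big]\le2e^{-dt^2/6}.
$$

*Proof.* A standard Gaussian $d\times r$ matrix has the polar decomposition $\Gamma=WH$, with $W$ uniform and independent of $H$. By invariance, $\mathbb EH=aI$ for a scalar $a$. Hölder's inequality gives

$$
dr=\mathbb E\operatorname{tr}H^2\le(ar)^{2/3}\,(\mathbb E\operatorname{tr}H^4)^{1/3}.
$$

Since $\mathbb E\operatorname{tr}H^4=dr(d+r+1)\le3d^2r$, we get $a^2\ge d/3$. Jensen's inequality, conditionally on $W$, gives

$$
\mathbb Ee^{\tau a\langle W,X\rangle}\le\mathbb Ee^{\tau\langle\Gamma,X\rangle}=e^{\tau^2\|X\|^2/2}.
$$

Chernoff's bound completes the proof. ∎

**Lemma B.2 (A hidden minimizer).** For $W\in\mathrm{St}(d,r)$ and $s\in(0,1]$, there is a convex function $f_W$ with the following properties.

1. Its gradient is $(16/s)$-Lipschitz, and $\|\nabla f_W\|_2\le33/s$ on $\mathcal B$.
2. We have $f_W(W)\le rs/4$, and $\nabla f_W(X)=-\frac s4W$ whenever $\|X-W\|\le s\sqrt r/16$.
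3. We have $f_W(X)=f_0(X):=\sqrt r\,\|X\|-rs/32$ on the open set
$$\mathcal H_W=\Big\{X:\ \|X\|>\tfrac34s\sqrt r,\ \ |\langle W,X\rangle|<\tfrac s8\sqrt r\,\|X\|\Big\}.$$

*Proof.* Put $w=W/\sqrt r$ and $\eta=s/16$. On $\mathbb R^{d\times r}$, define

$$
p_1(z)=\max\Big\{\langle y,z\rangle:\|y\|\le1,\ \langle y,w\rangle\le\frac s8\Big\},\qquad
p_2(z)=\frac s2-\frac s4\langle w,z\rangle,
$$

and $p=\max\{p_1,p_2\}$. The function $p$ is convex and $1$-Lipschitz. Let

$$
g(x)=\min_z\Big\{p(z)+\frac{\|z-x\|^2}{2\eta}\Big\},\qquad f_W(X)=r\,g(X/\sqrt r).
$$

The Moreau envelope $g$ is convex and satisfies $g\le p$. Its gradient is $(1/\eta)$-Lipschitz and has norm at most $1$. Moreover,

$$
y\in\partial p(z)\ \Longrightarrow\ \nabla g(z+\eta y)=y,\quad g(z+\eta y)=p(z)+\tfrac\eta2\|y\|^2. \tag{B.1}
$$

*Property 1.* The Lipschitz bound is immediate. Write $x=tw+x_\perp$ with $x_\perp\perp w$. Since $g$ is invariant under all orthogonal maps fixing $w$, we have $\nabla g(x)=c_1w+c_2x_\perp$, and $\nabla g(tw)$ is parallel to $w$. Thus we can take $|c_1|\le1$ and $|c_2|\le1/\eta$. For $X\in\mathcal B$, we have $|t|\le1$ and $\nabla f_W(X)=c_1W+c_2(X-tW)$. Its spectral norm is at most $1+2/\eta\le33/s$.

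*Property 2.* We have $g(w)\le p(w)=s/4$. If $\|x-w\|\le s/16$, put $z=x+\eta sw/4$. Then $\|z-w\|\le5s/64$, so

$$
p_1(z)\le\frac s8+\frac{5s}{64}<\frac s4-\frac{5s}{256}\le p_2(z).
$$

Apply (B.1) with $y=-sw/4$.

*Property 3.* Let $X\in\mathcal H_W$, $x=X/\sqrt r$, $y=x/\|x\|$ and $z=x-\eta y$. The vector $y$ is admissible in the definition of $p_1$, and $\|z\|>11s/16$. Hence

$$
p_1(z)=\langle y,z\rangle=\|z\|\ge\frac s2+\frac{\|z\|}{32}\ge p_2(z).
$$

So $y\in\partial p(z)$, and (B.1) gives $g(x)=\|x\|-\eta/2$. ∎

### B. Proof of Theorem 2: Global Minimization

Draw $W$ uniformly and take $f=f_W$. By Lemma B.2, $f\in\mathcal F_s$ with $X^*=W$, and $f^*\le r/4$.

Simulate the method with the answers of $f_0$. Its $N$ queries and its output are then independent of $W$ and lie in $\mathcal S_s$. By Lemma B.1, all of them lie in $\mathcal H_W$, except with probability $2(N+1)e^{-s^2dr/384}$.

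On that event, locality implies that the real run coincides with the simulation. Its output satisfies

$$
f(\widehat X)=r-rs/32>f^*+r/2 . \qquad ∎
$$

### C. Proof of Theorem 2: Stationarity

We use the function of [18],

$$
C_T(z)=-\psi(1)\phi(z_1)+\sum_{i=2}^T\big[\psi(-z_{i-1})\phi(-z_i)-\psi(z_{i-1})\phi(z_i)\big].
$$

Here $\phi(t)=\sqrt e\int_{-\infty}^te^{-v^2/2}dv$. The function $\psi(t)$ equals $\exp(1-(2t-1)^{-2})$ for $t>1/2$ and vanishes otherwise. The following facts are proved in [18, Lemmas 2 and 3] and [19, Lemma 2].

- The gradient $\nabla C_T$ is $152$-Lipschitz, and $\|\nabla C_T\|\le23\sqrt T$.
- If $|z_T|<1$, there is an index $j$ with $|z_j|\le1$ and $|\partial_jC_T(z)|\ge1$.

The formula also shows that if $|z_j|<1/2$ for all $j\ge k$, then near $z$ the function $C_T$ depends only on its first $k$ coordinates.

Draw $W$ and $U=[u_1,\dots,u_T]\in\mathrm{St}(d,T)$ uniformly and independently. With $m=s/8$ and $\beta=s/(46\sqrt T)$, define

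$$
\chi(x)=\frac{m\beta^2}{152}\,C_T(U^\top x/\beta),\qquad f(X)=f_W(X)+\frac m2\|X\|^2+\chi(Xe_1).
$$

*Membership in $\mathcal F_s$.* The gradient of $\chi$ is $m$-Lipschitz and has norm at most $s^2/128$. Hence $f$ is convex and satisfies Assumption 1 with $L=34/s$.

Apply (6) to $f_W$, for which $\gamma=s/4$. For $X\in\mathcal B$, this gives

$$
f(X)-f(W)\ge\frac s8\|X-W\|^2+\Big(\frac s8-\frac m2\Big)\operatorname{tr}E(X)-\frac{s^2}{128}\|X-W\| .
$$

A minimizer $X^*$ of $f$ over $\mathcal B$ therefore satisfies $\|X^*-W\|\le s/16$. By Lemma B.2, the matrix $G=\nabla f(X^*)$ has

$$
\sigma_{\min}(G)\ge\frac s4-\frac s8-\frac{s^2}{128}\ge\frac s{10}.
$$

The point $X^*$ minimizes $\langle G,\cdot\rangle$ over $\mathcal B$. Since $G$ has full column rank, this forces $X^*=-G(G^\top G)^{-1/2}$. Thus Assumption 2 holds with $S=(G^\top G)^{1/2}$.

*What the method can learn.* We may assume that it makes exactly $T-1$ queries. Denote them by $X_1,\dots,X_{T-1}$, and denote the output by $X_T$. Simulate the $k$th answer by replacing $f_W$ with $f_0$ and $C_T(z)$ with $C_T(z_1,\dots,z_k,0,\dots,0)$. Then $X_k$ depends only on the seed and $u_1,\dots,u_{k-1}$. Consider the event

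$$
X_k\in\mathcal H_W\quad\text{and}\quad|\langle u_j,X_ke_1\rangle|<\beta/2\qquad\text{for all }1\le k\le j\le T. \tag{B.2}
$$

Given $u_1,\dots,u_{k-1}$, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Also $\|X_ke_1\|\le2$. By Lemma B.1, the probability that (B.2) fails is at most

$$
2Te^{-s^2dr/384}+2T^2e^{-d\beta^2/192}\le\frac1{16}.
$$

On (B.2), each simulated function agrees with $f$ near the corresponding query. Hence the real and simulated runs coincide.

*The gradient at the output.* Assume (B.2), and put $X=X_T$, $x=Xe_1$ and $v=\nabla\chi(x)$. The other two terms of $f$ have gradients proportional to $X$, which $P_X$ annihilates. Therefore

$$
\|\mathrm{grad} f(X)\|^2=\|v\|^2-\tfrac12\|X^\top v\|^2-\tfrac12\langle x,v\rangle^2\ge\tfrac12\|(I-xx^\top)v\|^2 .
$$

Since $|\langle u_T,x\rangle|<\beta$, there is an index $j$ with $|\langle u_j,x\rangle|\le\beta$ and $|\langle u_j,v\rangle|\ge m\beta/152$. Thus

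$$
|\langle u_j,(I-xx^\top)v\rangle|\ge\frac{m\beta}{152}\big(1-23\beta\sqrt T\big)\ge\frac{m\beta}{304}.
$$

We conclude that

$$
\|\mathrm{grad} f(X)\|\ge\frac{m\beta}{304\sqrt2}\ge\frac{s^2}{2\cdot10^5\sqrt T}. \qquad ∎
$$

### D. Proof of Theorem 3

Fix $J\in\mathrm{St}(d,r)$ and a large absolute constant $R>2$. Let $\Pi$ be a uniformly random $r\times r$ orthogonal projector of rank $k=\lfloor r/(256R^2)\rfloor$.

Let $\zeta$ be the $C^1$ function that vanishes for $t\le1/4$ and has second derivative $12/7$ on $(1/4,3)$, $-12/7$ on $(3,23/4)$, and $0$ afterwards. Both $\zeta$ and $\zeta'$ are bounded, with $\zeta(2)=21/8$ and $\zeta'(2)=3$. Fix a smooth function $b:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define

$$
t(X)=\frac{\langle J-X,J\Pi\rangle}k,\qquad
f(X)=\frac12\|X-J\|^2-k\,\zeta(t(X))\,b\Big(\frac{\|X-J\|^2}{R^2k}\Big).
$$

Let $e=J\Pi/\sqrt k$, a unit vector. Almost everywhere, the Hessian of the subtracted term equals $\zeta''b\,(e\otimes e)$ up to an operator of norm $O(1/R)$. In particular, $\nabla f$ is $O(1)$-Lipschitz.

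The Hessian of $\frac12\|X-J\|^2+\frac12\|X\Pi\|^2$ is at least the identity, and $e$ is an eigenvector with eigenvalue $2$. Hence $f+\frac12\|X\Pi\|^2$ has strong convexity constant at least $2/7-O(1/R)\ge1/7$.

At the feasible point $X^*=J(I-2\Pi)$, we have $t=2$, and the cutoff equals $1$ nearby. Thus

$$
\nabla f(X^*)+X^*\Pi=(-2+3-1)J\Pi=0 .
$$

This proves the first claim and gives $f^*=2k-21k/8=-5k/8$.

The function $f$ agrees with $\frac12\|\cdot-J\|^2$ near a point $X$ unless

$$
\|X-J\|\le2R\sqrt k\quad\text{and}\quad\langle H,\Pi\rangle\ge k/4,\qquad\text{where }H=J^\top(J-X).
$$

Fix $X$ satisfying the first inequality. Then $\mathbb E\langle H,\Pi\rangle=\frac kr\operatorname{tr}H\le k/8$. Write $\Pi=Q\Pi_0Q^\top$, with $\Pi_0$ fixed and $Q$ uniform on $\mathrm{SO}(r)$. As a function of $Q$, the quantity $\langle H,\Pi\rangle$ is $4R\sqrt k$-Lipschitz.

By concentration on $\mathrm{SO}(r)$ [21, Ch. 5], an $a$-Lipschitz function exceeds its mean by $\tau$ with probability at most $e^{-c_0r\tau^2/a^2}$, where $c_0>0$ is absolute. So the second inequality has probability at most $e^{-cr^2}$.

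Simulate the method on $\frac12\|X-J\|^2$, and take a union bound over its queries and its output. Except with probability $(N+1)e^{-cr^2}$, the real run is the same and $f(\widehat X)\ge0=f^*+5k/8$. Decreasing $c$ if necessary completes the proof. ∎
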